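# Robust learning with nearly monotone feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anytime online-to-batch conversions keep every queried point below a decreasing error envelope, but they allow a query to be much worse than an earlier one. We ask how many stochastic gradients are needed to reach error $\varepsilon$ when no query may be more than $\rho$ worse than any earlier query. In high-dimensional Euclidean space we determine this number up to logarithmic factors, for every tolerance $\rho$, every Hölder smoothness class, and noise with a finite moment of any order $p\in(1,2]$. It equals the classical complexity plus a cost that is already present in one dimension. The upper bound comes from an "online-to-descent" conversion that accepts any online learner. With exact gradients, non-smooth objectives can be minimized at the optimal rate $1/\sqrt t$ by queries that are monotone up to $O(1/t)$. Exact monotonicity rules out acceleration, and under finite variance it slows the optimal smooth rate to $t^{-1/3}$. We also obtain anytime guarantees polynomially faster than the minimax average regret.

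## 1 Introduction

Consider a learner who must solve
$$\min_h R(h),\quad\text{s.t. } h\in\mathcal H,$$
and who sees the convex *true objective* $R$ only through stochastic gradients at queried points $\bar h_1,\bar h_2,\dots$. When querying a point means putting it into use, the quality of the queries matters as much as that of the final output. One would then like progress, once made, to be kept. We measure the failure to keep it by the *setback*
$$\max_{1\le s\le t\le T}\big[R(\bar h_t)-R(\bar h_s)\big].\tag{1}$$

Querying at a running average gives error bounds for all queried points [NS15, Cut19, JRGS20]. Holland [Hol21] combined this mechanism with gradient truncation, in order to reduce learning under heavy tails to regret control. Near-optimal time-uniform rates under $p$th moments are now available for smooth objectives [NNEN23, PTJ26]. Two limitations remain.

(a) These guarantees bound the setback only by the error envelope itself. Shrinking the step size is an expensive remedy: the sub-gradient method needs steps of order $\rho$, and hence about $1/(\rho\varepsilon)$ queries.

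(b) Existing monotone procedures at optimal rates enforce descent for the points they *keep*, but not for the points they *try*. This applies to monotone accelerated methods [BT09], line-search methods [DT20] and bundle methods [DG23]. Monotone learners in statistics [BDK+22] compare candidates on held-out data without deploying them.

In this paper we determine the price of controlling (1). Let $\mathcal H$ have diameter one, let the gradient be $\nu$-Hölder with constant $\lambda$, let the noise have $p$th moment at most $\sigma^p$, and put $q=p/(p-1)$. On a high-dimensional Euclidean ball, the minimax number of queries for error $\varepsilon$ and setback $\rho\le\varepsilon$ is, up to logarithmic factors,
$$\underbrace{\Big(\frac\lambda\varepsilon\Big)^{\frac2{1+3\nu}}+\Big(\frac\sigma\varepsilon\Big)^{q}}_{\text{classical complexity}}+\underbrace{\Big(\frac\lambda{\bar\rho}\Big)^{\frac1{1+\nu}}+\frac\varepsilon{\bar\rho}\Big(\frac\sigma\varepsilon\Big)^{q}}_{\text{price of monotonicity}},\qquad \bar\rho:=\max\Big\{\rho,\ \varepsilon\Big(\frac\varepsilon\lambda\Big)^{1/\nu}\Big\},\tag{2}$$
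with $\bar\rho:=\rho$ when $\nu=0$ (Theorem 10). Table 1 lists special cases.

The central fact is that the two parts of (2) *add*. The high-dimensional work of finding a descent direction need not be repeated after each cautious step. We prove this through a conversion whose setback bound holds for any online learner, and whose error bound reduces to regret control (Theorem 2). A noise-free variant needs only a mistake bound. On the $\ell_1$ ball it gives every query error $\tilde O(1/t)$, although average regret there is of order at least $1/\sqrt t$ (Corollary 8).

| Objective, feedback | No constraint | Setback $\le\rho$ | Setback $0$ |
|---|---|---|---|
| Non-smooth, exact | $\varepsilon^{-2}$ | $\varepsilon^{-2}+\rho^{-1}$ | impossible |
| Smooth, exact | $\varepsilon^{-1/2}$ | $\min\{\rho^{-1/2},\varepsilon^{-1}\}$ | $\varepsilon^{-1}$ |
| Non-smooth, finite variance | $\varepsilon^{-2}$ | $(\rho\varepsilon)^{-1}$ | impossible |
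| Smooth, finite variance | $\varepsilon^{-2}$ | $\min\{(\rho\varepsilon)^{-1},\varepsilon^{-3}\}$ | $\varepsilon^{-3}$ |

*Table 1: Minimax query counts up to logarithms, for $\lambda=1$ and $\sigma\in\{0,1\}$.*

## 2 Preliminaries

**The underlying space.** Let $(\mathcal V,\|\cdot\|)$ be a separable reflexive Banach space with dual norm $\|\cdot\|_*$. The set $\mathcal H\subset\mathcal V$ is closed and convex, with diameter one. For diameter $\Delta$, replace $\lambda$ by $\lambda\Delta^{1+\nu}$ and $\sigma$ by $\sigma\Delta$ in all bounds. An initial point $h_0\in\mathcal H$ is given.

**Convexity and smoothness.** The objective $R:\mathcal V\to\mathbb R$ is convex. We write $\nabla R(h)$ for a fixed measurable selection from $\partial R(h)$, and assume that
$$\|\nabla R(h)-\nabla R(h')\|_*\le\lambda\|h-h'\|^\nu\quad\text{for all }h\ne h',\tag{3}$$
where $\lambda>0$ and $\nu\in[0,1]$. Smooth objectives have $\nu=1$, and Lipschitz objectives are covered by $\nu=0$. Fix a minimizer $h^*$ of $R$ on $\mathcal H$. We denote the error and the Bregman divergence by
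$$e(h):=R(h)-R(h^*),\qquad D_R(u;v):=R(u)-R(v)-\langle\nabla R(v),u-v\rangle.$$

**Raw feedback.** A query $\bar h_t\in\mathcal H$ returns $G_t\in\mathcal V^*$. Conditionally on the past,
$$\mathbf E_{t-1}G_t=\nabla R(\bar h_t),\qquad \mathbf E_{t-1}\|G_t-\nabla R(\bar h_t)\|_*^p\le\sigma^p,\tag{4}$$
where $p\in(1,2]$ and $\sigma\ge0$. Function values are not observed. Every oracle call counts as a query, including repeated calls at one point.

**Miscellaneous notation.** We write $[N]=\{1,\dots,N\}$ and $q=p/(p-1)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants depending on $p$ and $\nu$, and polylogarithmic factors in the problem parameters and the inverse failure probability $1/\delta$.

## 3 Online-to-descent algorithm design

Algorithm 1 maintains a *checkpoint* $b$. From it, the algorithm makes a short sequence of averaging steps toward the ancillary iterates of an online learner $\mathcal A$. We call this sequence a *trial*. When a trial closes, its endpoint becomes the checkpoint if a decrease has been certified. Otherwise the walk returns to $b$. In both cases $\mathcal A$ keeps what it has learned.

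Given a step count $N\ge32$, a tolerance $\eta>0$ and $\delta\in(0,1)$, set
$$\gamma=\frac8N,\quad L=\log\frac{4N^2}\delta,\quad c=24\eta\Big(1+\Big(\frac\sigma\eta\Big)^q\Big),\quad \omega=\lambda\gamma^\nu,\quad K=1600(c+\omega)L.\tag{5}$$

> **Algorithm 1: Robust online-to-descent conversion.**
>
> **Inputs:** start point $b_{\rm in}$, learner $\mathcal A$, parameters $N,\eta,\delta$.
>
> Initialize $x_1=b=b_{\rm in}$ and $\hat S=\hat W=0$. **For** $i\in[N]$:
>
> 1. Give the hint $\tilde G_i=\texttt{Process}[x_i]$ to $\mathcal A$, and receive $h_i\in\mathcal H$.
> 2. Set $d_i=h_i-x_i$ if $\langle\tilde G_i,h_i-x_i\rangle\le2c$, and $d_i=0$ otherwise. Set $x_i^+=x_i+\gamma d_i$.
> 3. Draw $\xi_i$ uniformly from $[0,1]$. Obtain $G_i'=\texttt{Process}[x_i+\xi_i\gamma d_i]$, and then $\bar G_i=\texttt{Process}[x_i^+]$. Give the loss vector $\bar G_i$ to $\mathcal A$.
> 4. Add $\langle G'_i,d_i\rangle$ to $\hat S$. Add $200\eta+\langle\bar G_i-G_i',d_i\rangle$ to $\hat W$.
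> 5. If $|\hat S|<K$, $\hat W<K$ and $i<N$, set $x_{i+1}=x_i^+$. Otherwise close the trial: if $\hat S\le-K/16$, *accept* it by setting $b=x_i^+$; whether or not it is accepted, set $x_{i+1}=b$ and $\hat S=\hat W=0$.
>
> **Return** $b_{\rm out}=b$.

**Robust feedback design.** We use the anchored truncation of [NNTJ19, Hol21]. The anchor is recomputed at every point by the majority rule of [NY83, HS16].

The sub-routine $\texttt{Process}[x]$ first queries $x$ a total of $\lceil8L\rceil$ times. Its anchor $\tilde g$ is the first response lying within $8\sigma$ of more than half of these responses, or zero if there is none. It then obtains one more response $G$. It returns $G$ if $\|G-\tilde g\|_*\le c$, and $\tilde g$ otherwise. One run of Algorithm 1 therefore makes at most $30NL$ queries.

**Lemma 1.** *With conditional probability at least $1-e^{-L}$, the anchor satisfies $\|\tilde g-\nabla R(x)\|_*\le12\sigma$. Given any history with such an anchor, the error $\zeta=\texttt{Process}[x]-\nabla R(x)$ satisfies*
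$$\|\zeta\|_*\le2c,\qquad\|\mathbf E\zeta\|_*\le4\eta,\qquad\mathbf E\|\zeta\|_*^2\le2c\eta.$$

**Measuring progress along a trial.** The usual anytime analysis bounds changes in $R$ from above only. That is not enough here. If $R$ has fallen without our noticing, then returning to the checkpoint is itself a large setback.

To obtain a two-sided estimate, define the slope along step $i$, its mean, and the gap between the final slope and the mean:
$$m_i(\xi)=\langle\nabla R(x_i+\xi\gamma d_i),d_i\rangle,\qquad\mu_i=\int_0^1m_i(\xi)\,d\xi=\frac{R(x_i^+)-R(x_i)}\gamma,$$
$$D_i=m_i(1)-\mu_i=\frac{D_R(x_i;x_i^+)}\gamma.$$
Sampling the slope at a random point gives an unbiased estimate of $\mu_i$, a device from non-convex optimization [ZLJ+20, CMO23]. The sampling adds variance even when $\sigma=0$. However, $m_i$ is non-decreasing and varies by at most $\omega$, so
$$\operatorname{Var}m_i(\xi_i)\le\int_0^1\big(m_i(1)-m_i(\xi)\big)^2d\xi\le\omega D_i.\tag{6}$$
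Thus a step that is hard to measure also makes more progress than its endpoint gradient suggests. This extra progress pays for the measurement.

**A general strategy.** Define
$$\operatorname{Regret}(N;\mathcal A)=\sum_{i=1}^N\langle\bar G_i,h_i-h^*\rangle,\qquad B_N=\sum_{i=1}^ND_R(x_i;x_i^+),\qquad r=\frac{24K}N.$$

**Theorem 2 (Online-to-descent conversion).** *Assume (3) and (4), and let $\mathcal A$ be arbitrary. With probability at least $1-\delta$, both of the following hold.*

*(i) We have $R(b_{\rm out})\le R(b_{\rm in})$. The sequence of all queries, followed by $b_{\rm out}$, has setback at most $r$.*

*(ii) We have*
$$e(b_{\rm out})\le\frac{e(b_{\rm in})}9+\Big[\frac{\operatorname{Regret}(N;\mathcal A)}N-\frac{B_N}{16}\Big]_++50\eta+r.$$

The setback bound $r$ depends on neither the learner nor the geometry of $\mathcal H$. By (i), runs can be chained, each starting from the previous output. The setback between a query in run $k$ and a query in a later run $k'$ is then at most $r_k+r_{k'}$.

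## 4 Nearly monotone learning algorithms

### 4.1 Nearly monotone optimistic FTRL

Let $\Phi$ be lower semicontinuous and $1$-strongly convex on $\mathcal H$, with $\sup_{\mathcal H}\Phi-\inf_{\mathcal H}\Phi\le\kappa^2$. In Hilbert space one may take $\kappa=1$. We implement $\mathcal A$ as optimistic follow-the-regularized-leader [RS13]:
$$h_i=\arg\min_{h\in\mathcal H}\Big[\Big\langle\tilde G_i+\sum_{j<i}\bar G_j,h\Big\rangle+\frac{\Phi(h)}\beta\Big],\qquad\beta=\frac{\kappa^2}{\eta N}.\tag{7}$$
As in [JRGS20, ZYLZ25], acceleration comes from cancelling gradient differences against $B_N$.

**Lemma 3.** *Suppose that $N\ge\kappa^2c/\eta$ and $N^{(1+3\nu)/2}\ge96\kappa^{1+\nu}\lambda/\eta$. With learner (7), with probability at least $1-\delta$, Theorem 2(i) holds and*
$$e(b_{\rm out})\le e(b_{\rm in})/9+64\eta+2r.$$

**Theorem 4.** *Let $0<\rho\le\varepsilon\le E$ and $e(h_0)\le E$. With probability at least $1-\delta$, chained runs of Algorithm 1 with learner (7) reach error $\varepsilon$ with setback at most $\rho$. The number of queries is*
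$$\tilde O\bigg(\Big(\frac{\kappa^{1+\nu}\lambda}\varepsilon\Big)^{\frac2{1+3\nu}}+\Big(\frac\lambda\rho\Big)^{\frac1{1+\nu}}+\Big(\kappa^2+\frac\varepsilon\rho\Big)\Big(1+\Big(\frac\sigma\varepsilon\Big)^q\Big)\bigg).$$

No term involves both $\kappa$ and $\rho$. Doubling the run lengths removes the need for a target accuracy.

**Corollary 5 (Anytime version).** *There is a procedure, with no horizon as input, such that with probability at least $1-\delta$, for all $s\le t$,*
$$e(\bar h_t)=\tilde O\Big(\frac\lambda{t^{(1+3\nu)/2}}+\frac\sigma{t^{1/q}}+\frac{e(h_0)}{t^3}\Big),\qquad R(\bar h_t)-R(\bar h_s)\le\tilde O\Big(\frac\lambda{s^{1+\nu}}+\frac\sigma{s^{1/q}}\Big).$$
*The constants may depend on $\kappa$. The logarithms are in $t/\delta$ and $s/\delta$, respectively.*

### 4.2 Exactly monotone conditional gradients

For very small $\rho$, it is cheaper to move only along steps that are certified in advance. A standard conditional gradient scheme does this.

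**Lemma 6.** *Let $\mathcal V$ be a Hilbert space, $\nu>0$, $e(h_0)\le E$ and $0<\varepsilon\le\min\{\lambda,E\}$. With probability at least $1-\delta$, error $\varepsilon$ and setback zero can be attained using $\tilde O\big((\lambda/\varepsilon)^{1/\nu}(1+(\sigma/\varepsilon)^q)\big)$ queries.*

### 4.3 Anytime guarantees without regret

Now let the gradients be exact, and scale $R$ so that $\|\nabla R\|_*\le1$. Trials can then have length one, as with the serious and null steps of bundle methods, and the learner needs much less than a regret bound.

A *cutting learner* at margin $\varepsilon$ repeatedly proposes $h\in\mathcal H$ and receives $g$ with $\|g\|_*\le1$. It has *mistake bound* $M(\varepsilon)$ if, whenever a single $u\in\mathcal H$ satisfies $\langle g,h-u\rangle\ge\varepsilon$ for all pairs $(h,g)$ so far, there are at most $M(\varepsilon)$ such pairs.

Put $\varepsilon_k=2^{-k}$, and choose non-decreasing integers $N_k\ge\max\{2M(\varepsilon_k),6/\varepsilon_k\}$. Start from $b=h_0$. In stage $k=1,2,\dots$, start a fresh learner at margin $\varepsilon_k$, and repeat the following $N_k$ times, where $h$ is the learner's current proposal.

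1. Query $y=b+(6/N_k)(h-b)$, obtaining $g=\nabla R(y)$.
2. If $\langle g,h-b\rangle\le-\varepsilon_k$, set $b=y$ and keep $h$. Otherwise keep $b$ and give $g$ to the learner.

**Theorem 7.** *Every query in stage $k$ has error at most $7\varepsilon_k$. No later query is worse than it by more than $12/N_k$.*

**Corollary 8.** *For suitable cutting learners, the following hold for all $s\le t$.*

*(a) In Hilbert space,*
$$e(\bar h_t)\le20/\sqrt t,\qquad R(\bar h_t)\le R(\bar h_s)+16/s.$$

*(b) In Euclidean $\mathbb R^d$, let $\mathsf w=\mathbf E\max_{h\in\mathcal H}\langle Z,h\rangle$, where $Z$ is standard Gaussian. Then*
$$e(\bar h_t)=O\big(\mathsf w\sqrt{\log(2dt)}/t\big),\qquad R(\bar h_t)\le R(\bar h_s)+O(1/s).$$

For the $\ell_1$ ball, $\mathsf w=O(\sqrt{\log 2d})$. Rates beyond regret in such mismatched geometries were recently obtained for a single output point [BGMM26, LGD+26]. Our learner in (b) uses Steiner-point cuts, as in [LGD+26], and a width potential from [BKL+20]. The new conclusion is that the rate holds at *every query*. Worst-case linear regret on $\mathcal H$ is $\Omega(\sqrt t)$, so anytime guarantees can be polynomially easier than online linear optimization.

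## 5 Optimality analysis

Let $T^*(\varepsilon,\rho)$ be the least $T$ for which there is a randomized procedure, with $\bar h_1=h_0$, having the following property. On every instance satisfying (3), (4) and $e(h_0)\le\lambda$, with probability at least $3/4$, it has $e(\bar h_T)\le\varepsilon$ and setback at most $\rho$.

**Theorem 9.** *There are constants $c_\nu,c_{\nu,p}\in(0,1)$ such that, for every $\mathcal V$, $\mathcal H$ and $h_0$, all $0<\varepsilon\le c_\nu\lambda$ and all $\rho\in[0,\varepsilon]$,*
$$T^*(\varepsilon,\rho)\ge c_{\nu,p}\Big[\Big(\frac\lambda{\bar\rho}\Big)^{\frac1{1+\nu}}+\frac\varepsilon{\bar\rho}\Big(\frac\sigma\varepsilon\Big)^q\Big].$$
*For $\nu=\rho=0$ this means $T^*=\infty$. When $\sigma=0$, the bound persists if function values are also revealed.*

We combine this with the classical lower bound [NY83, GN15], proved for randomized procedures in [DG20]. On a Euclidean ball of sufficiently large dimension, finding an $\varepsilon$-optimal point with probability $3/4$ under (3) requires $\tilde\Omega((\lambda/\varepsilon)^{2/(1+3\nu)})$ exact gradients. The hard objectives are smoothed maxima of affine functions with gradient norm at most $\lambda$, so they satisfy $e(h_0)\le\lambda$.

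**Theorem 10 (The price of monotone feedback).** *Let $0<\varepsilon\le c_\nu\lambda$ and $\rho\in[0,\varepsilon]$. Let $\mathcal H$ be a Euclidean ball centered at $h_0$, of dimension sufficiently large in terms of $\lambda/\varepsilon$. Then*
$$T^*(\varepsilon,\rho)=\tilde\Theta\bigg(\Big(\frac\lambda\varepsilon\Big)^{\frac2{1+3\nu}}+\Big(\frac\sigma\varepsilon\Big)^{q}+\Big(\frac\lambda{\bar\rho}\Big)^{\frac1{1+\nu}}+\frac\varepsilon{\bar\rho}\Big(\frac\sigma\varepsilon\Big)^{q}\bigg).$$
*The upper bound holds for every $\mathcal H$ in Hilbert space, at every confidence level $1-\delta$.*

## 6 Future directions

Our upper and lower bounds differ by logarithmic factors, and the constants in Algorithm 1 were chosen for ease of proof. The procedures also take $(\lambda,\nu,\sigma,p)$ as inputs and require a bounded domain.

The main structural question left open is whether the price of monotonicity is additive in every geometry. Theorem 9 is geometry-free, but our upper bounds pass through regret or mistake bounds. A general answer would follow from a conversion that accepts an arbitrary optimization algorithm.

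## A Technical appendix

### A.1 Martingale concentration inequality

**Lemma 11.** *Let $X_1,\dots,X_n$ be adapted, with $|X_i|\le A$. With probability at least $1-e^{-L}$,*
$$\sum_iX_i\le\sum_i\big(\mathbf E_{i-1}X_i+\mathbf E_{i-1}X_i^2/A\big)+AL.$$

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, we have
$$\mathbf E_{i-1}e^{X_i/A}\le\exp\big(\mathbf E_{i-1}X_i/A+\mathbf E_{i-1}X_i^2/A^2\big).$$
Apply Markov's inequality to the resulting supermartingale. ∎

### A.2 Convexity and smoothness

Convexity gives $R(y)-R(x)\le\langle\nabla R(y),y-x\rangle$. Together with (3), this yields
$$R(y)\le R(x)+\langle\nabla R(x),y-x\rangle+\lambda\|y-x\|^{1+\nu}.\tag{8}$$

**Lemma 12.** *For all $x,x^+\in\mathcal V$ and $a\ge0$,*
$$D_R(x;x^+)\ge a\|\nabla R(x^+)-\nabla R(x)\|_*-\lambda a^{1+\nu}.$$

*Proof.* Combine (8) with $R(y)\ge R(x^+)+\langle\nabla R(x^+),y-x^+\rangle$ to get
$$D_R(x;x^+)\ge\langle\nabla R(x^+)-\nabla R(x),y-x\rangle-\lambda\|y-x\|^{1+\nu}.$$
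Take the supremum over $\|y-x\|=a$. ∎

### A.3 Detailed proofs

#### A.3.1 Proofs for the conversion

*Proof of Lemma 1.* Write $g=\nabla R(x)$. Each response is farther than $4\sigma$ from $g$ with conditional probability at most $1/4$. By Hoeffding's inequality, with probability at least $1-e^{-L}$, more than half of the responses lie within $4\sigma$ of $g$. Each of these qualifies as an anchor. Any qualifying response is within $8\sigma$ of one of them, and hence within $12\sigma$ of $g$.

By (5), $c\ge24\sigma$ and $\sigma^pc^{1-p}\le\eta$. If truncation occurs, then $\|G-g\|_*>c/2\ge\|\tilde g-g\|_*$. Hence in all cases $\|\zeta\|_*\le\min\{2c,\|G-g\|_*\}$, which gives
$$\mathbf E\|\zeta\|_*^2\le(2c)^{2-p}\sigma^p\le2c\eta.$$
Finally, $\mathbf E\zeta=\mathbf E[(\tilde g-G)\,\mathrm I\{\text{truncation}\}]$. Its norm is at most
$$2\,\mathbf E\big[\|G-g\|_*\,\mathrm I\{\|G-g\|_*>c/2\}\big]\le2\sigma^p(c/2)^{1-p}\le4\eta.\qquad∎$$

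*Proof of Theorem 2.* Write $g_i=\nabla R(x_i^+)$. For an interval $I\subset[N]$, put
$$S(I)=\sum_{i\in I}\mu_i,\qquad W(I)=\sum_{i\in I}(200\eta+D_i)\ge0.$$
Let $\hat S(I)$ and $\hat W(I)$ be the sums over $I$ of the increments in line 4 of Algorithm 1.

**Step 1: the good event.** For the analysis, replace the error of any call with an inaccurate anchor by zero. The three bounds in Lemma 1 then hold for every call. On the event that all $3N$ anchors are accurate, nothing has changed.

Let $\tilde\zeta_i,\zeta_i',\zeta_i$ be the errors of $\tilde G_i,G_i',\bar G_i$. The vectors $d_i$ and $h_i-h^*$ have norm at most one, and are fixed before $\xi_i$, $G_i'$ and $\bar G_i$ are drawn. Lemma 11 gives the following, for all intervals $I$:
$$\Big|\sum_{i\in I}\langle\zeta_i,d_i\rangle\Big|,\ \Big|\sum_{i\in I}\langle\zeta'_i,d_i\rangle\Big|\le5\eta|I|+2cL,\tag{9}$$
$$\Big|\sum_{i\in I}(m_i(\xi_i)-\mu_i)\Big|\le\frac1{40}\sum_{i\in I}D_i+40\omega L,\tag{10}$$
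$$\sum_{i=1}^N\langle\zeta_i,h^*-h_i\rangle\le5\eta N+2cL,\tag{11}$$
$$\sum_{i=1}^N\big(\|\zeta_i\|_*^2+\|\tilde\zeta_i\|_*^2\big)\le8c\eta N+4c^2L.\tag{12}$$
We used $A=2c$ in (9) and (11), $A=40\omega$ with (6) in (10), and $A=4c^2$ in (12). Including the anchors, there are at most $3N(N+1)+3N+2\le4N^2$ failure events, each of probability at most $e^{-L}$. We work on the complement of their union, which has probability at least $1-\delta$.

From (9), (10) and the definition of $K$, on every interval,
$$|\hat S-S|\le\frac{W+K}{40},\qquad|\hat W-W|\le\frac{W+K}{20}.\tag{13}$$

**Step 2: one trial.** On a proper prefix of a trial we have $\hat W<K$, so (13) gives $W\le21K/19$. One more step adds at most $200\eta+\omega\le K/100$ to $W$. Thus $W\le3K/2$ on every prefix, including the whole trial. By (13), on every prefix,
$$|\hat S-S|\le K/16.\tag{14}$$

An accepted trial therefore has $S\le0$, so checkpoint values never increase.

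A rejected trial has $S>-K/8$. Unless it is the last trial, it closed for one of two reasons. If $\hat S\ge K$, then $S>0$. If $\hat W\ge K$, then (13) gives $W\ge19K/21$. In either case $S+W/4\ge0$.

Let $b$ and $b'$ be the checkpoints before and after a trial. For accepted and rejected trials alike, we have shown that
$$\frac{R(b')-R(b)}\gamma\le S+\frac W4+\frac K8\,\mathrm I\{\text{last trial}\}.\tag{15}$$

**Step 3: setback.** Line 2 and Lemma 1 give $m_i(0)\le4c$. Hence $m_i(\xi)\le4c+\omega\le K/16$ for all $\xi\in[0,1]$. Moving forward within one step thus raises $R$ by at most $\gamma K/16$. The queries of a step are made in forward order.

If step $i$ does not close its trial, then $|\hat S|<K$, and (14) gives
$$|R(x_i^+)-R(b)|\le17\gamma K/16.$$
It follows that every query $y$ of the trial satisfies $R(y)\le R(b)+9\gamma K/8$.

Also, every query $y$ in a non-closing step satisfies $R(y)\ge R(b)-9\gamma K/8$. For the closing step, $R(x_i^+)=R(b')$ if the trial is accepted, and $R(x_i^+)>R(b')-\gamma K/8$ otherwise. Since $R(b')\le R(b)$, every query $y$ of the trial satisfies $R(y)\ge R(b')-9\gamma K/8$.

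Now let $y$ be a query, and let $y'$ be a later query or $b_{\rm out}$.

- If $y'$ comes after the trial containing $y$, compare both with $b'$, using that checkpoint values do not increase.
- If both are in one trial and $y$ is in a non-closing step, compare both with $b$.
- Otherwise both lie on the same closing step.

In each case $R(y')-R(y)\le9\gamma K/4\le r$. This proves (i).

**Step 4: progress.** We claim that $m_i(1)\le\langle g_i,h_i-x_i\rangle$. This is an equality if the test in line 2 passes. If it fails, then $g_i=\nabla R(x_i)$ and $m_i(1)=0$, while the right side exceeds $2c-\|\tilde\zeta_i\|_*\ge0$.

Using the claim and convexity,
$$\begin{aligned}m_i(1)&\le\langle g_i,h_i-h^*\rangle+\langle g_i,h^*-x_i^+\rangle+\gamma m_i(1)\\&\le\langle g_i,h_i-h^*\rangle-e(x_i^+)+\gamma m_i(1)\\&=\langle g_i,h_i-h^*\rangle-e(x_i)+\gamma D_i.\end{aligned}$$
Sum (15) over all trials. Since $\mu_i=m_i(1)-D_i$ and $\gamma\le1/4$, we obtain
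$$\frac N8\big[e(b_{\rm out})-e(b_{\rm in})\big]\le\sum_{i=1}^N\Big[\langle g_i,h_i-h^*\rangle-e(x_i)-\frac{D_i}2+50\eta\Big]+\frac K8.$$
By (i), $e(x_i)\ge e(b_{\rm out})-r$. Also $\sum_iD_i=NB_N/8$ and $2cL\le K/8$. Applying (11) and dividing by $N$ gives
$$\frac98e(b_{\rm out})\le\frac{e(b_{\rm in})}8+\frac{\operatorname{Regret}(N;\mathcal A)}N-\frac{B_N}{16}+55\eta+r+\frac K{4N}.$$
Since $K/(4N)=r/96$, multiplying by $8/9$ proves (ii). ∎

#### A.3.2 Proofs for the learning algorithms

*Proof of Lemma 3.* We work on the good event above. Put $F_i=\Phi/\beta+\sum_{j\le i}\langle\bar G_j,\cdot\rangle$. By strong convexity and (7), for every $h\in\mathcal H$,
$$\begin{aligned}F_i(h)&\ge F_{i-1}(h_i)+\langle\bar G_i,h_i\rangle+\langle\bar G_i-\tilde G_i,h-h_i\rangle+\frac{\|h-h_i\|^2}{2\beta}\\&\ge\min_{\mathcal H} F_{i-1}+\langle\bar G_i,h_i\rangle-\frac\beta2\|\bar G_i-\tilde G_i\|_*^2.\end{aligned}$$
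Minimize over $h$ and sum over $i$. With $\Gamma_i=\|\nabla R(x_i^+)-\nabla R(x_i)\|_*$, this gives
$$\frac{\operatorname{Regret}(N;\mathcal A)}N\le\eta+\frac{3\beta}{2N}\sum_{i=1}^N\big(\Gamma_i^2+\|\zeta_i\|_*^2+\|\tilde\zeta_i\|_*^2\big).$$
The first hypothesis says $\beta c\le1$. By (12), the noise terms contribute at most $12\eta+6cL/N\le12\eta+r$.

We next show that $3\beta\Gamma_i^2\le2\eta+D_i$. We may assume $3\beta\Gamma_i^2>2\eta$, so that $\Gamma_i^2\ge\eta^2N/(2\kappa^2)$. The second hypothesis then gives
$$2\lambda(6\beta\gamma)^\nu=2\lambda\Big(\frac{48\kappa^2}{\eta N^2}\Big)^\nu\le\Big(\frac{\eta^2N}{2\kappa^2}\Big)^{(1-\nu)/2}\le\Gamma_i^{1-\nu}.$$
Thus $a=6\beta\gamma\Gamma_i$ satisfies $\lambda a^\nu\le\Gamma_i/2$. Lemma 12 yields $\gamma D_i\ge a\Gamma_i/2=3\beta\gamma\Gamma_i^2$, as required.

Altogether, $\operatorname{Regret}(N;\mathcal A)/N-B_N/16\le14\eta+r$. Substitute this into Theorem 2(ii). ∎

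*Proof of Theorem 4.* Chain $J=\lceil\log_9(3E/\varepsilon)\rceil$ runs, each with $\eta=\varepsilon/200$ and failure probability $\delta/J$. Then query the final output once. Take the smallest $N\ge32$ that satisfies the hypotheses of Lemma 3 and $r\le\rho/10$. Since
$$r=O\big(L\,(c/N+\lambda N^{-1-\nu})\big),\tag{16}$$
the total number of queries, at most $30JNL+1$, has the stated order. The setback is at most $2r\le\rho$. The final error is at most $9^{-J}E+\frac98(64\eta+2r)<\varepsilon$. ∎

*Proof of Corollary 5.* In run $k\ge0$, use failure probability $\delta/(2(k+1)^2)$ and
$$N_k=2^k\lceil32+48\kappa^2\rceil,\qquad\eta_k=\sigma\Big(\frac{48\kappa^2}{N_k}\Big)^{1/q}+\frac{96\kappa^{1+\nu}\lambda}{N_k^{(1+3\nu)/2}}.$$
Both hypotheses of Lemma 3 hold. We have $c_k=O(\eta_k+\sigma N_k^{1/p})$, so (16) gives $r_k=\tilde O(\lambda N_k^{-1-\nu}+\sigma N_k^{-1/q})$.

Every power of $N_k$ in these bounds shrinks by a factor of at most $4<9$ per run. Unrolling Lemma 3 therefore bounds the error of every query in run $k$ by
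$$9^{-k}e(h_0)+\tilde O\big(\lambda N_k^{-(1+3\nu)/2}+\sigma N_k^{-1/q}\big).$$
A query in run $k$ has index $\tilde\Theta(N_k)$, which proves the error bound. The setback from run $k$ to any run $k'\ge k$ is at most $r_k+r_{k'}$, which proves the second bound. ∎

*Proof of Lemma 6.* Martingale differences $X_j$ in Hilbert space satisfy the von Bahr–Esseen inequality $\mathbf E\|\sum_jX_j\|^p\le2\sum_j\mathbf E\|X_j\|^p$. Hence an average of $\max\{1,\lceil(96\sigma/\varepsilon)^q\rceil\}$ responses at one point satisfies (4) with $\varepsilon/48$ in place of $\sigma$.

Put $\gamma=(\varepsilon/(4\lambda))^{1/\nu}$ and $J=\lceil(4/\gamma)\log(2E/\varepsilon)\rceil$. Starting from $x=h_0$, repeat the following at most $J$ times.

Apply the anchor rule to $\lceil8\log(J/\delta)\rceil$ such averages at $x$. As in Lemma 1, the result $\tilde g$ is within $\varepsilon/4$ of $\nabla R(x)$, except with probability $\delta/J$. Let $h$ minimize $\langle\tilde g,\cdot\rangle$ on $\mathcal H$, and put $\Gamma=\langle\tilde g,x-h\rangle$. Then $e(x)\le\Gamma+\varepsilon/4$.

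If $\Gamma\le3\varepsilon/4$, stop. Otherwise move to $x+\gamma(h-x)$. By (8), this lowers $R$ by at least
$$\gamma(\Gamma-\varepsilon/2)\ge\gamma\Gamma/3\ge\gamma e(x)/4.$$
The queries are therefore monotone. The final point, which we query once, has error at most $\varepsilon$. ∎

*Proof of Theorem 7.* Write $\gamma_k=6/N_k\le\varepsilon_k$. An accepted step has $R(y)-R(b)\le\langle g,y-b\rangle\le-\gamma_k\varepsilon_k$, so checkpoint values never increase. Every query satisfies $|R(y)-R(b)|\le\gamma_k$. Since $\gamma_k$ is non-increasing, the setback claim follows.

We show by induction that $e(b)\le3\varepsilon_k$ at the end of stage $k$. For $k=0$ this holds because $e(h_0)\le1$.

Suppose it first fails at stage $k$. Then every checkpoint in that stage has error above $3\varepsilon_k$, and every query has error above $2\varepsilon_k$. At a rejected step,
$$\langle g,h-h^*\rangle=(1-\gamma_k)\langle g,h-b\rangle+\langle g,y-h^*\rangle>-\varepsilon_k+2\varepsilon_k=\varepsilon_k.$$
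So there are at most $M(\varepsilon_k)\le N_k/2$ rejections. The accepted steps lower $R$ by at least $(N_k/2)\gamma_k\varepsilon_k=3\varepsilon_k$. The stage began with error at most $6\varepsilon_k$, so this is a contradiction.

Queries in stage $k$ therefore have error at most $6\varepsilon_k+\gamma_k\le7\varepsilon_k$. ∎

*Proof of Corollary 8.* (a) Use the perceptron update $h\leftarrow\Pi_{\mathcal H}[h-\varepsilon g]$. Each valid cut lowers $\|h-u\|^2$ by at least $\varepsilon^2$, so $M(\varepsilon)=\varepsilon^{-2}$ is a mistake bound. Take $N_k=6\cdot4^k$. A query in stage $k$ has index at most $8\cdot4^k$, and Theorem 7 gives both claims.

(b) Let $f_C$ be the support function of a non-empty compact convex set $C$. By Gaussian integration by parts, its Steiner point $\mathrm{st}(C)=\mathbf E[Zf_C(Z)]=\mathbf E\nabla f_C(Z)$ lies in $C$.

The learner starts with $C=\mathcal H$ and proposes $\mathrm{st}(C)$. On receiving $g$, it replaces $C$ by $C'=\{u\in C:\langle g,\mathrm{st}(C)-u\rangle\ge\varepsilon\}$. Once the set is empty, it proposes $h_0$.

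If $C'\neq\emptyset$, then $F=f_C(Z)-f_{C'}(Z)$ lies in $[0,\|Z\|]$. For $\tau>0$, we have $\mathbf E(\langle g,Z\rangle-\tau)_+^2\le e^{-\tau^2/2}$. By Cauchy–Schwarz,
$$\varepsilon\le\langle g,\mathrm{st}(C)-\mathrm{st}(C')\rangle=\mathbf E[\langle g,Z\rangle F]\le\tau\,\mathbf EF+\sqrt d\,e^{-\tau^2/4}.$$
Take $\tau=2\sqrt{\log(2\sqrt d/\varepsilon)}$. Each valid cut then lowers the non-negative quantity $\mathbf Ef_C(Z)$ by at least $\varepsilon/(2\tau)$. Hence $M(\varepsilon)=2\tau\mathsf w/\varepsilon$ is a mistake bound.

Since $\mathcal H$ has diameter one, $\mathsf w\ge(2\pi)^{-1/2}$. We may thus take $N_k=\Theta(\mathsf w2^k\sqrt{k+\log d})$. A query in stage $k$ has index $t=O(N_k)$, and $k=O(\log2t)$. Apply Theorem 7. ∎

#### A.3.3 Proofs of optimality

*Proof of Theorem 9.*

**Step 1: a hidden wall.** Some point of $\mathcal H$ is at distance at least $1/3$ from $h_0$. By Hahn–Banach, there is a unit functional $v$ such that $y(h)=\langle v,h-h_0\rangle$ has supremum in $[1/3,1]$ on $\mathcal H$.

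Put $a=12\varepsilon$. For $B\in(0,\lambda]$ and $\theta\in[0,\infty]$, define
$$\varphi(s)=\int_0^s\min\{\lambda z^\nu,B\}\,dz,\qquad R_\theta(h)=-a\,y(h)+\varphi\big((y(h)-\theta)_+\big).$$
These objectives are convex and satisfy (3). They have $e(h_0)\le a\le\lambda$ once $c_\nu$ is small. The objective $R_\infty$ is linear, and its $\varepsilon$-optimal points have $y\ge1/4$.

Let $\pi=\min\{1,(2B/\sigma)^q\}$, with $\pi=1$ if $\sigma=0$. Let $U_t$ be independent Bernoulli$(\pi)$ variables. With $y_t=y(\bar h_t)$, the oracle returns
$$G_t=\Big(-a+\frac{U_t}\pi\,\varphi'(y_t-\theta)\,\mathrm I\{y_t>\theta\}\Big)v.$$
This is unbiased. Its centered $p$th moment is zero if $\pi=1$, and at most $2B^p\pi^{1-p}\le\sigma^p$ otherwise.

**Step 2: a counting bound.** We claim that any procedure meeting the definition of $T^*$ with $T$ queries satisfies
$$T\ge\frac1{64w\pi}\quad\text{whenever }0<w<\tfrac18\text{ and }\varphi(w)>2aw+\rho.\tag{17}$$

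Run the procedure on $R_\infty$, and let $y_1=0,y_2,\dots,y_T$ be the resulting coordinates. Let $0=z_0<z_1<\cdots$ be their successive record values. Independently draw $\theta$ uniformly from $[0,1/8]$. Call $\theta$ *early* if $z_j\le\theta\le(z_j+z_{j+1})/2$ for some $j$.

With probability at least $3/4$ we have $y_T\ge1/4$. In that case at least half of $[0,1/8]$ is early. On the other hand, the probability that some $t$ has both $y_t\in(\theta,\theta+w]$ and $U_t=1$ is at most $8wT\pi$.

Suppose that $y_T\ge1/4$, that $\theta$ is early, and that no such $t$ exists. Let $\tau$ be the first time with $y_\tau>\theta+w$. The run on $R_\theta$ with the same internal randomness receives the same responses before time $\tau$, so it makes the same first $\tau$ queries.

The record $z_j$ is queried before $\tau$, and $y_\tau\ge z_{j+1}$. Put $s=y_\tau-\theta>w$. Since $\theta$ is early, $y_\tau-z_j\le2s$. Between these two queries the objective rises by at least
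$$\varphi(s)-2as\ge\frac sw\big(\varphi(w)-2aw\big)>\rho,$$
where we used convexity of $\varphi$ and $\varphi(0)=0$.

The failure probability on each $R_\theta$ is at most $1/4$. Averaging over $\theta$ gives $1/4\ge3/8-8wT\pi$, which is (17). When $\pi=1$, all queries before $\tau$ have $y_t\le\theta$, so their function values also agree with those of $R_\infty$.

**Step 3: a steep wall.** Take $B=\lambda$, so that $\varphi(w)\ge\lambda w^{1+\nu}/2$ for $w\le1$. If $\nu=\rho=0$, then (17) applies to every small $w$, giving $T^*=\infty$.

Otherwise put $w=C(\bar\rho/\lambda)^{1/(1+\nu)}$, where $C\ge4$, and also $C^\nu>96$ if $\nu>0$. Then $\lambda w^\nu>96\varepsilon$. For $\nu>0$ this follows from the definition of $\bar\rho$, and for $\nu=0$ from $c_0<1/96$. Hence $\varphi(w)>2aw+\rho$. Since $\bar\rho\le\varepsilon\le c_\nu\lambda$, we have $w<1/8$ for small $c_\nu$. Now (17) gives the first term of the theorem.

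**Step 4: a shallow wall.** Assume $\sigma>0$, and take $B=8a$, so that $\pi\le(192\varepsilon/\sigma)^q$. Put $s_0=(B/\lambda)^{1/\nu}$, with $s_0=0$ if $\nu=0$. Then $\varphi(s)\ge4as$ for all $s\ge2s_0$.

Let $w=C'\bar\rho/\varepsilon$, where $C'=2\cdot96^{1/\nu}$, or $C'=1$ if $\nu=0$. Then $w\ge2s_0$ and $2aw>\rho$. If $w<1/8$, then (17) gives the second term.

If $w\ge1/8$, then $\varepsilon/\bar\rho\le8C'$, and it suffices to prove $T\ge1/(2\pi)$. For small $c_\nu$ we have $s_0\le1/8$. Every point with $y\ge1/4$ then has error at least $3a/4>\varepsilon$ for $R_0$. The runs on $R_0$ and $R_\infty$ coincide unless some $U_t=1$. Thus $1/4\ge3/4-T\pi$, as required. ∎

*Proof of Theorem 10.* The lower bound follows from Theorem 9, the classical bound stated in section 5, and $\bar\rho\le\varepsilon$. If $\nu=\rho=0$, both sides are infinite.

For the upper bound, take $E=\lambda$. If $\bar\rho=\rho>0$, apply Theorem 4 with $\kappa=1$. In this case $\varepsilon^{1+\nu}\le\lambda\rho^\nu$, so the extra term $\varepsilon/\rho$ is at most $(\lambda/\rho)^{1/(1+\nu)}$.

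If $\bar\rho>\rho$, then $\nu>0$ and
$$(\lambda/\bar\rho)^{1/(1+\nu)}=\varepsilon/\bar\rho=(\lambda/\varepsilon)^{1/\nu}.$$
Lemma 6 gives the result. ∎
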